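# Sharp Error Bounds for Convex Relaxations of Sensor Network Localization in Dense Networks with Clustered Anchors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how the error of three convex relaxations of sensor network localization grows with the distance from the anchors. Take the radio range as the unit of length, and let squared distances be known to within a sufficiently small $\rho$. Suppose the anchors are the nodes in the unit ball of $\Re^d$, $d\ge2$. Consider a sensor at distance $s\ge2$ from the origin, in a network that is sufficiently dense out to radius $2s+1$. Its error is measured in the worst case over the noise and over the feasible set of the relaxation.

For the edge-based semidefinite relaxation, the error is at least of order $\min\{1,\rho e^{\gamma s}\}$ with $\gamma=4.7987\ldots$, and this exponent is sharp in the limit of high density. For the full semidefinite relaxation, it is of order $\min\{s,\rho s^3\}$. For a sparse sum-of-squares relaxation with blocks of $d+2$ nodes and order $O(1+\log s/\log(1/\rho))$, it is of order $\min\{s,\rho s\log s\}$. The last bound matches that of the nonconvex problem itself, so no relaxation can improve on it by more than a constant factor.

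**Key words.** Sensor network localization, semidefinite relaxation, sum of squares, approximation accuracy, error bound, geometric rigidity.

## 1 Introduction

Sensor network localization is the problem of finding the positions of many nodes from a few known positions and from noisy distances between nearby nodes. It is nonconvex, and it is commonly replaced by a semidefinite programming (SDP) relaxation [2], a cheaper edge-based (ESDP) relaxation [18], or a sum-of-squares (SOS) relaxation [9]. Tseng [16] asked how well the first two approximate the original problem, and whether the error bounds for individual sensors known for ESDP extend to the others. On a dense network with exact data, even ESDP recovers the positions. What separates the relaxations is their response to noise.

**Question 1:** How fast do the errors of the ESDP and SDP relaxations grow with the distance from the anchors?

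We show in Section 2 that the growth is exponential for ESDP, and we find the exponent. For SDP it is cubic.

**Question 2:** Can a tractable convex relaxation be as accurate as the nonconvex problem?

We show in Section 3 that a sparse SOS relaxation is, up to a constant factor, for interior sensors of a dense network with clustered anchors. The noise level need only be below a constant that does not depend on the size of the network.

We now fix the model. There are $n$ nodes $x_1,\dots,x_n\in\Re^d$, $d\ge2$. The first $m$ are sensors, and the rest are anchors, whose positions are known. Let $\mathcal A$ consist of all pairs of nodes at distance at most 1, other than pairs of anchors. Let $\mathcal A^s\subseteq\mathcal A$ consist of the pairs of sensors. Given $0<\rho\le1$, call measurements $d_{jl}$ *admissible* if
$$\big|d_{jl}^2-\|x_j-x_l\|^2\big|\le\rho\quad\forall(j,l)\in\mathcal A.$$
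The nonconvex problem is to find $z_1,\dots,z_n\in\Re^d$, with $z_j=x_j$ at the anchors, such that
$$\big|\|z_j-z_l\|^2-d_{jl}^2\big|\le\rho\quad\forall(j,l)\in\mathcal A.\tag{1}$$

To relax (1), introduce a symmetric matrix $w$ whose anchor rows and columns are zero, and require
$$|\ell_{jl}-d_{jl}^2|\le\rho\quad\forall(j,l)\in\mathcal A,\qquad \ell_{jl}:=\|z_j-z_l\|^2+w_{jj}-2w_{jl}+w_{ll}.\tag{2}$$
The SDP relaxation adds the constraint $w\succeq0$. The ESDP relaxation adds only
$$w_{jj}\ge0\quad\forall j,\qquad w_{jl}^2\le w_{jj}w_{ll}\quad\forall(j,l)\in\mathcal A^s.\tag{3}$$
Both are convex in the variables $z=(z_1\ \cd\ z_n)$ and $y=w+z^Tz$. The system (2)–(3) is the noise-aware relaxation of Pong and Tseng [10], [16, Eq. (28)], and $w_{jj}$ is the individual trace of sensor $j$. The SOS relaxation is defined in Section 3.

For each relaxation, let $e_i$ be the supremum of $\|z_i-x_i\|$ over all admissible measurements and all feasible points. Our upper bounds for a sensor $i$ use the following condition.

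**Condition D($\epsilon$):** $s:=\|x_i\|\ge2$; every node of norm at most 1 is an anchor; and every point of norm at most $2s+1$ is within $\epsilon$ of a node.

This holds in the usual random model. If $n\ge CL^d\log L$ nodes are drawn uniformly from the ball of radius $L$, with $C$ depending on $d$ and $\epsilon$, then a union bound shows that they are $\epsilon$-dense in that ball with probability tending to 1 as $L\to\infty$.

Suppose D($\epsilon$) holds, there are no other anchors, and $\epsilon$ and $\rho$ are sufficiently small. Our results are then as follows. The *reach* is the distance at which the relative error $e_i/s$ ceases to be small.

| Formulation | Error $e_i$ within the reach | Reach |
|---|---|---|
| ESDP | between $c\rho e^{\gamma s}$ and $C\rho e^{\gamma's}$ | $\sim\gamma^{-1}\log(1/\rho)$ at high density |
| SDP | $\Theta(\rho s^3)$ | $\Theta(\rho^{-1/2})$ |
| Sparse SOS, of the order in (7) | $\Theta(\rho s\log s)$ | $e^{\Theta(1/\rho)}$ |
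| Nonconvex problem (1) | $\Theta(\rho s\log s)$ | $e^{\Theta(1/\rho)}$ |

In the first row, $\gamma'$ is any number greater than $\gamma$, and $C$ and the required $\epsilon$ depend on it.

In what follows, $\|\cdot\|$ is the Euclidean norm or the associated operator norm, and $B_r$ is the open ball of radius $r$ about the origin. For a square matrix $F$, we write $\operatorname{sym}F=\frac12(F+F^T)$, and $\operatorname{cof}F$ is the matrix of cofactors. Unless stated otherwise, $c$, $C$, and the constants in $O(\cdot)$ are positive, depend only on $d$, and may change from line to line.

## 2 Approximation Accuracy of the ESDP and SDP Relaxations

For exact data, So and Ye [14] characterized when the SDP relaxation is exact, and Shamsi et al. [12] gave sufficient radio ranges for random networks. The ESDP relaxation was found in experiments to be about as accurate as SDP [18]. Unlike the second-order cone relaxation [15], it can determine sensors outside the convex hull of the anchors.

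For noisy data, Pong and Tseng [10] bounded the ESDP position errors in terms of the traces of an analytic center. Their bound does not say how large those traces are. Stability results for sequential lateration and for stress minimization can be found in [1].

Define $\gamma>0$ by
$$\frac\gamma4\tanh\frac\gamma4=1,\qquad\text{so that}\quad\gamma=4.7987\ldots,\quad e^\gamma\approx121.\tag{4}$$
Let $W$ be the Lambert function, that is, the inverse of $t\mapsto te^t$ on $[0,\infty)$.

**Theorem 1** **(a)** *In any network, a sensor $i$ at distance $r>0$ from the convex hull of the anchors satisfies*
$$e_i^{\rm esdp}\ \ge\ \frac2\gamma\,W\!\left(\frac\rho2\,e^{\gamma(r-1)}\right).\tag{5}$$

**(b)** *For every $\gamma'>\gamma$ there are $\epsilon,C>0$, depending only on $d$ and $\gamma'$, with the following property. Under D($\epsilon$), every feasible point of the ESDP relaxation with admissible measurements satisfies*
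$$\|z_i-x_i\|+w_{ii}\le C\rho\,e^{\gamma's}.$$

The results of this section are proved in Appendix A. Since $W(t)\ge t/e$ for $t\le e$, the bound (5) initially grows like $\rho e^{\gamma r}$. Thus ESDP loses about two decimal digits for each radio range beyond the hull, however dense the network is. For example, with $\rho=10^{-16}$ and $r=10$, the error can exceed the radio range. Since $W(t)\ge\frac12\log t$, we also have
$$e_i^{\rm esdp}\ge r-1-\gamma^{-1}\log(2/\rho).$$

The point constructed for (5) is feasible for exact measurements. It also minimizes the objective $\sum|\ell_{jl}-d_{jl}^2|$ of [16, Eq. (14)], with value zero, for the admissible measurements $d_{jl}^2=\ell_{jl}$. The bound says nothing about sensors inside the hull, so it is consistent with experiments in which the anchors are spread over the whole region.

A particular rule for selecting a feasible point might do better than the worst one. The rule proposed in [10, 16] is the analytic center, which maximizes
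$$\sum_{(j,l)\in\mathcal A^s}\log(w_{jj}w_{ll}-w_{jl}^2)+\sum_{j\le m}\log w_{jj}$$
over the feasible set. It too breaks down beyond the reach.

**Corollary 1** *Suppose the measurements are exact and every sensor is connected to an anchor by a path in $\mathcal A$. Let $t$ be an affine function with unit gradient that is nonpositive at the anchors. Let $\mathcal F$ consist of the pairs in $\mathcal A^s$ with $t\ge1+\gamma^{-1}\log(2e/\rho)$ at both ends. Then the analytic center satisfies*
$$\sum_{(j,l)\in\mathcal A^s}\big(d_{jl}^2+\rho-\|z_j-z_l\|^2\big)\ \ge\ \frac{\big(\sum_{(j,l)\in\mathcal F}|t(x_j)-t(x_l)|\big)^2}{4(2|\mathcal A^s|+m)}.$$

If the sum over $\mathcal F$ is of order $|\mathcal A^s|+m$, then the estimated squared edge lengths fall short by a constant on average, even for very small $\rho$.

The SDP relaxation is much more stable. For random anchor-free networks, Javanmard and Montanari [6] proved upper and lower bounds on an averaged relative error. In our units these are of order $\rho s^2$, with $s$ the diameter of the network, up to a power of the mean degree. The next theorem is the counterpart for individual sensors. It rests on the same bending mechanism, and we include it to complete the comparison.

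**Theorem 2** **(a)** *In any network, a sensor $i$ at distance $r>0$ from the convex hull of the anchors satisfies $e_i^{\rm sdp}\ge c\min\{r,\rho r^3\}$.*

**(b)** *There is an $\epsilon>0$, depending only on $d$, such that D($\epsilon$) implies $e_i^{\rm sdp}\le C\min\{s,\rho s^3\}$.*

## 3 An SOS Relaxation of Optimal Accuracy

Javanmard and Montanari noted that their lower bound for arbitrary algorithms is smaller than the SDP error by the factor $s^2$, and they proposed the study of tighter relaxations [6, Section 3]. To see what can be hoped for, we first bound the error of the nonconvex problem from below. We use the logarithmic spiral, familiar from John's work on rotation and strain [7].

**Proposition 1** *Suppose all anchors have norm at most 1, the measurements are exact, and $s=\|x_i\|\ge2$. Then (1) has a solution with $\|z_i-x_i\|\ge\frac14\min\{s,\rho s\log s\}$.*

**Proof.** Let $\kappa=\min\{\rho/3,1/\log s\}$. Fix a two-dimensional subspace containing $x_i$, and let $\Psi$ rotate each $x$ in that plane through the angle $\kappa\log\max\{1,\|x\|\}$. Then $\Psi$ fixes the anchors. Differentiation shows that $\Psi$ and $\Psi^{-1}$ are $(1+\kappa)$-Lipschitz. Hence $z_j=\Psi(x_j)$ changes each measured squared distance by at most $3\kappa\le\rho$. Finally, $\|z_i-x_i\|=2s\sin(\frac12\kappa\log s)\ge\frac34\kappa s\log s$. ∎

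Every relaxation of (1), convex or not, inherits this lower bound.

The relaxation that attains it is a member of the sparse SOS hierarchy [8, 17], which we state in moment form. A *block* is a set of at most $d+2$ nodes that are pairwise within distance 1. Fix an order $K\ge2$. For each block $Q$, the unknown is a linear functional $\mathcal L_Q$ on the polynomials of degree at most $2K$ in the positions $z_j$ of the sensors in $Q$. Anchor positions are treated as constants. The constraints are
$$\begin{aligned}
&\mathcal L_Q(1)=1,\qquad \mathcal L_Q(p^2)\ge0&&\text{if }\deg p\le K,\\
&\mathcal L_Q\Big(\big[\rho^2-(\|z_j-z_l\|^2-d_{jl}^2)^2\big]\,p^2\Big)\ge0&&\text{if }\deg p\le K-2,\ \ j,l\in Q,\ \ (j,l)\in\mathcal A,\\
&\mathcal L_Q(p)=\mathcal L_{Q'}(p)&&\text{whenever both are defined.}
\end{aligned}\tag{6}$$
The estimated position of sensor $i$ is $\mathcal L_Q(z_i)$ for any block $Q$ containing $i$. The system (6) is a semidefinite feasibility problem, and evaluation at any solution of (1) satisfies it.

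Nie [9] introduced SOS relaxations for localization and proved a perturbation bound for each fixed network. Gouveia and Pong [5] compared his sparse relaxation with ESDP. To our knowledge, the following is the first error bound for a convex relaxation of (1) that has the optimal dependence on both the noise and the distance from the anchors.

**Theorem 3** *There are $\epsilon>0$, $\rho_0\in(0,1)$ and $C$, depending only on $d$, with the following property. Suppose D($\epsilon$) holds, $\rho\le\rho_0$, and*
$$K\ \ge\ 8(d+1)\left(1+\frac{\min\{\log s,\,1/\rho\}}{\log(1/\rho)}\right).\tag{7}$$
*Then*
$$e_i^{\rm sos}\le C\min\{s,\ \rho s\log s\}.$$

The proof is in Appendix B. It has three parts.

1. The constraints force the local gradient $F$ of the placement to be nearly orthogonal, and to change by only $O(\rho)$ between neighboring simplices. In the SDP relaxation it can change by $\sqrt\rho$.
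2. A polynomial that is very flat at $\pm1$ carries the sign of $\det F$ outward from the anchors with negligible loss. Truncated binomial series of this kind were used by Sherstov [13] to make polynomials robust to noise.
3. It follows that $F$ is close to $\operatorname{cof}F$, which is divergence free. This device comes from the rigidity theory of Reshetnyak [11] and of Friesecke, James, and Müller [3]. Our observation is that it survives convexification, because the divergence identity is local and is linear in the moments. The estimated positions are therefore nearly harmonic, and Harnack's inequality limits how much they can contract.

Each block has $O(K^{d(d+2)})$ moments, and there are $O(n\Delta^{d+1})$ blocks if every unit ball contains at most $\Delta$ nodes. For fixed $d$, the relaxation thus has size $n(\log n)^{O(1)}$ on random networks of logarithmic degree. A constant order suffices when $\rho\le s^{-a}$ for a fixed $a>0$. Order $O(1/\rho)$ suffices for all $s$. The constants are large, and we make no claim about practical speed.

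Theorem 3 also gives a computable bound for each sensor, of the kind sought in [16]. Minimize and maximize each coordinate of $\mathcal L_Q(z_i)$ subject to (6). The resulting box contains $x_i$. Under the assumptions of the theorem, its diameter is $O(\min\{s,\rho s\log s\})$.

Some questions remain. Must the order grow as in (7)? Does the same bound hold for sensors at the boundary of the network, or when the anchors are isolated from one another?

## 4 Appendix A: Analyzing the ESDP and SDP Relaxations

**Proof of Theorem 1(a).** Choose an affine function $t$, with unit gradient $b$, that is nonpositive at the anchors and has $t(x_i)=r$. Write $t_j=t(x_j)$ and $\lambda=\gamma/2$. For $\tau\in\Re$, define
$$Y(\tau)=W\!\left(\tfrac\rho2e^{\gamma(\tau-1)}\right),\qquad \zeta(\tau)=\tau-\frac{Y(\tau)}\lambda,\qquad h(\tau)=\frac{2\sqrt{Y(\tau)}}\lambda.$$
Since $Y'=2\lambda Y/(1+Y)$, we have
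$$\zeta'=\frac{1-Y}{1+Y},\qquad h'=\frac{2\sqrt Y}{1+Y},\qquad (\zeta')^2+(h')^2=1,\qquad 0<\frac{h'}h\le\lambda.\tag{8}$$
For each sensor $j$, set
$$z_j=x_j-\frac{Y(t_j)}\lambda\,b,\qquad h_j=h(t_j),\qquad w_{jj}=h_j^2.$$
We show that this extends to a feasible point for exact measurements.

Let $(j,l)\in\mathcal A^s$, with $0\le t_j-t_l\le1$, and put
$$\delta=\|x_j-x_l\|^2-\|z_j-z_l\|^2=(t_j-t_l)^2-(\zeta(t_j)-\zeta(t_l))^2.$$
The curve $(\zeta,h)$ has unit speed, so $\delta\ge(h_j-h_l)^2$. On the other hand, (8) gives $1\le h_j/h_l\le e^\lambda$. Hence
$$\delta\le\frac2\lambda\big(Y(t_j)-Y(t_l)\big)=\frac\lambda2(h_j^2-h_l^2)\le\frac\lambda2\tanh\Big(\frac\lambda2\Big)(h_j+h_l)^2=(h_j+h_l)^2,$$
where the last equality is (4). Therefore $\delta=h_j^2+h_l^2-2w_{jl}$ for some $w_{jl}$ with $|w_{jl}|\le h_jh_l$. With this choice, (3) holds and $\ell_{jl}=\|x_j-x_l\|^2$.

If sensor $j$ is adjacent to an anchor $l$, then $t_j\le1$, so $Y:=Y(t_j)\le\rho/2$. Using $\lambda>2.3$, we obtain
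$$\big|\ell_{jl}-\|x_j-x_l\|^2\big|\le\frac{2Y}\lambda+\frac{Y^2}{\lambda^2}+\frac{4Y}{\lambda^2}\le2Y\le\rho.$$
The point is thus feasible, and $\|z_i-x_i\|=Y(r)/\lambda$. ∎

**Proof of Corollary 1.** Let $(z,w)$ be the analytic center and $\nu=2|\mathcal A^s|+m$. Let $(z',w')$ be any feasible point, and put $v=z'-z$. Along the segment from the first point to the second in the variables $(z,y)$, the initial derivative of $w$ is $w'-w+v^Tv$. As in [10], optimality gives
$$\sum_J\operatorname{trace}\big[w_J^{-1}(w'+v^Tv)_J\big]\le\nu,$$
where $J$ runs over the $2\times2$ and $1\times1$ principal submatrices in the objective.

Put $\delta_{jl}=w_{jj}-2w_{jl}+w_{ll}$. For $a=(1,-1)^T$ we have $w_J^{-1}\succeq aa^T/(a^Tw_Ja)$, so $\sum_{\mathcal A^s}\|v_j-v_l\|^2/\delta_{jl}\le\nu$. By the Cauchy–Schwarz inequality,
$$\sum_{\mathcal A^s}\|v_j-v_l\|\le\Big(\nu\sum_{\mathcal A^s}\delta_{jl}\Big)^{1/2}.$$

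Apply this once to the true positions and once to the point constructed above. Between the ends of a pair in $\mathcal F$ we have $Y\ge1$, and so $Y'/\lambda\ge1$. The edge vectors of the two points therefore differ by at least $|t_j-t_l|$. The triangle inequality yields
$$\sum_{\mathcal F}|t_j-t_l|\le2\Big(\nu\sum_{\mathcal A^s}\delta_{jl}\Big)^{1/2}.$$
Finally, (2) gives $\delta_{jl}\le d_{jl}^2+\rho-\|z_j-z_l\|^2$. ∎

**Proof of Theorem 1(b).** In this proof, constants may depend on $d$ and $\gamma'$, but not on $\epsilon$ once it is small. Put
$$u_j=z_j-x_j,\qquad a_j=(\|u_j\|^2+w_{jj})^{1/2},\qquad q_{jl}=\|u_j-u_l\|^2+w_{jj}-2w_{jl}+w_{ll}.$$
For any two nodes within distance 1, (2) and (3) imply
$$\big|2\langle x_j-x_l,u_j-u_l\rangle+q_{jl}\big|\le2\rho,\qquad (a_j-a_l)^2\le q_{jl}\le(a_j+a_l)^2.\tag{9}$$

*A truss from the anchors to sensor $i$.* For an integer $N\ge2$, put $\eta=1/(N+2)$ and $\theta=e^{\gamma'\eta/2}$. By (4) and $\gamma'>\gamma$, we can fix $N$ so large that
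$$N\tanh\frac{\gamma'\eta}4\,\tanh\frac{\gamma'N\eta}4>1.$$
Summing a geometric series shows that this is equivalent to
$$c_0:=N\sum_{j=1}^N(\theta^j-\theta^{j-1})^2-(1+\theta^N)^2>0.\tag{10}$$

Let $b=x_i/s$, let $b_1,\dots,b_{d-1}$ be an orthonormal basis of $b^\perp$, and let $b_0=0$. Write $s=t_0+M\eta$, with $M$ an integer and $t_0\in[\frac12-\eta,\frac12]$. For $-N\le k\le M$ and $0\le\alpha<d$, choose a node, labelled $(k,\alpha)$, within $\epsilon$ of the reference point
$$(t_0+k\eta)\,b+\eta\, b_\alpha.$$
Take node $(M,0)$ to be sensor $i$.

For $0\le k\le M$, *window $k$* consists of the chosen nodes with first index in $\{k-N,\dots,k\}$. For small $\epsilon$, each window has diameter at most 1, and window 0 consists of anchors. Consecutive windows share the vertices of a simplex that is a small perturbation of a right-angled simplex with legs $\eta$.

*An inequality on each window.* Let $A_k$ be the maximum of $a_j^2$ over window $k$. By (9), all the numbers $\langle x_j-x_l,u_j-u_l\rangle$ in that window are $O(\rho+A_k)$. It follows that there is an affine map $\phi_k$, with skew-symmetric linear part, such that
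$$\|u_j-\phi_k(x_j)\|\le C(\rho+A_k)\quad\text{on window }k.\tag{11}$$
To see this, interpolate $u$ affinely on one of the simplices just mentioned. The above numbers for its edges determine the symmetric part of the gradient, which is thus $O(\rho+A_k)$. Discarding that part gives $\phi_k$, and (11) holds at the vertices. For any other node, the vectors joining it to the vertices span $\Re^d$ with a bounded condition number, so (11) holds there too. We take $\phi_0=0$.

Fix $\alpha$, and number the nodes $(k-N,\alpha),\dots,(k,\alpha)$ as $0,\dots,N$. Consider
$$N\sum_{j=1}^N\langle x_j-x_{j-1},u_j-u_{j-1}\rangle-\langle x_N-x_0,u_N-u_0\rangle.$$
This expression is unchanged if $u_j$ is replaced by $\tilde u_j=u_j-\phi_k(x_j)$. With $\tilde u$ held fixed, it vanishes if the $x_j$ are replaced by their reference points, which are equally spaced on a line. By (11), it is therefore $O(\epsilon(\rho+A_k))$. Now (9) gives
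$$N\sum_{j=1}^N(a_j-a_{j-1})^2-(a_0+a_N)^2\le C\rho+C\epsilon A_k.\tag{12}$$

*A maximum principle.* We have $2a_ja_{j-1}\le\theta^{-1}a_j^2+\theta a_{j-1}^2$ and $2a_0a_N\le\theta^Na_0^2+\theta^{-N}a_N^2$. So the left side of (12) is at least
$$\Lambda:=N\sum_{j=1}^N\big[(1-\theta^{-1})a_j^2+(1-\theta)a_{j-1}^2\big]-(1+\theta^N)a_0^2-(1+\theta^{-N})a_N^2.$$
This is a linear form in $a_0^2,\dots,a_N^2$. The coefficients of $a_0^2,\dots,a_{N-1}^2$ are negative, and its value at $a_j=\theta^j$ is $c_0$.

Let $H$ be the maximum of $\theta^{-2k}a_{(k,\alpha)}^2$ over the truss. If $H>0$, it is attained at some $(k,\alpha)$ with $k\ge1$. For that choice, $a_j^2\le H\theta^{2(k-N)}\theta^{2j}$ for all $j$, with equality at $j=N$. Also $A_k\le H\theta^{2k}$. Hence
$$c_0H\theta^{2(k-N)}\le\Lambda\le C\rho+C\epsilon H\theta^{2k}.$$
By (10), a sufficiently small $\epsilon$ gives $H\le C\rho$. Thus $A_k\le C\rho\theta^{2k}$ for all $k$, and in particular $w_{ii}\le C\rho\theta^{2M}$.

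*The positions.* By (11), the affine map $\phi_k-\phi_{k-1}$ is $O(\rho\theta^{2k})$ on a simplex shared by the two windows. It is therefore $O(\rho\theta^{2k}(M-k+1))$ at $x_i$. Summing over $k$ and using (11) once more gives $\|u_i\|\le C\rho\theta^{2M}$. Since $\theta^{2M}\le e^{\gamma's}$, the proof is complete. ∎

**A triangulation.** The remaining upper bounds use the following construction under D($\epsilon$). Start with the standard triangulation of the cubic lattice $x_i+(4\sqrt d)^{-1}\mathbb Z^d$, which has $d!$ simplices in each cube. Move each lattice point in $B_{2s+1}$ to a node within distance $\epsilon$, leaving $x_i$ and the lattice points outside that ball fixed.

If $\epsilon$ is small in terms of $d$, the piecewise affine extension of these displacements is $\frac12$-Lipschitz. The result is then again a triangulation. Let $\mathcal T$ consist of its simplices that meet $B_{2s}$. For small $\epsilon$, they have these properties.

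- Their vertices are nodes, their diameters are at most $\frac13$, and their inradii are at least $c$.
- If two of them are *adjacent*, meaning that they share a facet, then their $d+2$ vertices form a block.
- Those that meet $B_{1/2}$ have only anchors as vertices.
- Each is joined to a simplex of anchors by a chain of at most $Cs$ adjacent simplices of $\mathcal T$. To find the chain, follow a generic segment from $B_{1/2}$.

We also use the identity
$$2\langle p_1-p_2,p_3-p_4\rangle=\|p_1-p_4\|^2+\|p_2-p_3\|^2-\|p_1-p_3\|^2-\|p_2-p_4\|^2.\tag{13}$$

**Proof of Theorem 2.** (a) Take $t$ as in the proof of Theorem 1(a), and let $\kappa=\sqrt\rho$. Map $\Re^d$ into $\Re^{d+1}$ by fixing the half-space $t\le0$ and rolling the other half onto a cylinder. That is, replace the coordinate $t>0$ by
$$\big(\kappa^{-1}\sin\kappa t,\ \ \kappa^{-1}(1-\cos\kappa t)\big).$$
For an arc of length $\tau\le1$ and curvature at most $\kappa$, the squared chord lies between $\tau^2-\kappa^2\tau^4/12$ and $\tau^2$. So the first $d$ coordinates $z_j$ and the extra coordinates $h_j$ give a feasible point, with $w=hh^T$. Its error at sensor $i$ is
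$$r-\kappa^{-1}\sin\kappa r\ge c\min\{r,\rho r^3\}.$$

(b) Factoring $w$ gives points $p_j\in\Re^{d+m}$ whose first $d$ coordinates are $z_j$, with $\ell_{jl}=\|p_j-p_l\|^2$ and with $p_j=(x_j,0)$ at the anchors. Take a chain $T_0,\dots,T_M$, $M\le Cs$, from a simplex of anchors to one having $x_i$ as a vertex. Let $F_k$ be the gradient of the affine map on $T_k$ that sends each vertex $x_j$ to $p_j$. Then $F_0=(I\ \ 0)^T$.

By (2) and (13), $F_k^TF_l=I+O(\rho)$ whenever $|k-l|\le1$. Hence $\|F_{k+1}-F_k\|\le C\sqrt\rho$ and $\|F_k-F_0\|\le Ck\sqrt\rho$. It follows that
$$F_0^T(F_{k+1}-F_k)=F_k^T(F_{k+1}-F_k)-(F_k-F_0)^T(F_{k+1}-F_k)=O(\rho(k+1)).$$
The affine interpolant of $z_j-x_j$ on $T_k$ has gradient $F_0^TF_k-I$. This is $O(\rho k^2)$ by the last display, and it is also $O(1)$. Summing along the chain proves (b). ∎

## 5 Appendix B: A Proof of Theorem 3

Fix admissible measurements and a feasible point of (6). We drop the subscript of $\mathcal L_Q$, as the last constraint in (6) allows.

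For $T\in\mathcal T$, let $F_T$ be the $d\times d$ matrix defined by $F_T(x_j-x_l)=z_j-z_l$ for the vertices of $T$. Its entries are polynomials of degree at most 1 in the $z_j$. The true positions enter here only as coefficients in the analysis. Let $u$ be the continuous piecewise affine function on $B_{2s}$ with vertex values $\mathcal L(z_j)-x_j$. Then
$$\nabla u=\mathcal L(F_T)-I\quad\text{on }T,\tag{14}$$
and we must bound $\|u(x_i)\|$.

On the polynomials of degree at most $K$ in a fixed block, $(p,q)\mapsto\mathcal L(pq)$ is a positive semidefinite bilinear form. Write $[p]=\mathcal L(p^2)^{1/2}$ for its seminorm. Then $|\mathcal L(pq)|\le[p][q]$ and $[1]=1$.

Say that $p$ is *$\beta$-bounded with cost $\kappa$* if $\deg p\le\kappa$ and
$$[pq]\le\beta\,[q]\quad\text{whenever }\deg q\le K-\kappa.$$
Under addition, bounds add and we may take the larger cost. Under multiplication, bounds multiply and costs add. If the cost is at most $K$, then taking $q=1$ gives $[p]\le\beta$. We apply this terminology to matrices entrywise.

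**Lemma 1** *Let $T,T'\in\mathcal T$ be adjacent, and put $F=F_T$, $F'=F_{T'}$, $D=\det F$, and $D'=\det F'$. In the block formed by their vertices:*

**(a)** *$F^TF-I$, $F^TF'-I$, and $FF^T-I$ are $O(\rho)$-bounded with cost 2, and $F$ is $O(1)$-bounded with cost 2.*

**(b)** *$F-F'$ is $O(\rho)$-bounded with cost 4.*

**(c)** *There is a $C_1\ge1$, depending only on $d$, such that $D-D'$ and $1-(\tau D+(1-\tau)D')^2$, $0\le\tau\le1$, are $C_1\rho$-bounded with cost $4d+4$.*

**Proof.** (a) Put $g_{jl}=\|z_j-z_l\|^2-\|x_j-x_l\|^2$. By (6) and admissibility, $g_{jl}$ is $2\rho$-bounded with cost 2. For two anchors it is zero. By (13) and the bound on the inradii, the entries of $G:=F^TF-I$ and of $F^TF'-I$ are linear combinations of the $g_{jl}$ with bounded coefficients. This proves the first two claims.

Because $F$ is square, we have the polynomial identity
$$\operatorname{trace}\big[(FF^T-I)^2\big]=\operatorname{trace}\big[G^2\big].$$
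Multiplying by $q^2$ and applying $\mathcal L$ proves the claim for $FF^T-I$. Finally,
$$\sum_{\alpha,\beta}[F_{\alpha\beta}\,q]^2=d\,[q]^2+\mathcal L\big((\operatorname{trace}G)\,q\cdot q\big)\le(d+C\rho)[q]^2.$$
By symmetry, the same bounds hold with $F$ and $F'$ exchanged.

(b) Apply (a) to the identity
$$F-F'=F\,(F^TF-F^TF')+(I-FF^T)(F-F').$$

(c) The difference $D-D'$ is a signed sum of products of one entry of $F-F'$ and $d-1$ entries of $F$ or $F'$. So it is $O(\rho)$-bounded with cost $2d+2$. Next, $1-D^2=1-\det(I+G)$ is a polynomial of degree $d$ in the entries of $G$, with no constant term. So it is $O(\rho)$-bounded with cost $2d$, and so is $1-D'^2$. It remains to note that
$$1-(\tau D+(1-\tau)D')^2=\tau(1-D^2)+(1-\tau)(1-D'^2)+\tau(1-\tau)(D-D')^2.\qquad∎$$

By (14) and Lemma 1(a), $\|\nabla u\|\le C$, so $\|u(x_i)\|\le Cs$. This proves the theorem when $\log s\ge1/\rho$. From now on we assume $\log s<1/\rho$.

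Summing Lemma 1(c) along a chain would give only $[\det F_T-1]=O(\rho s)$. The next lemma removes the factor $s$.

**Lemma 2** *Let $\rho_0=(3C_1)^{-2}$. If $\rho\le\rho_0$ and (7) holds, then $[\det F_T-1]\le C\rho$ for every $T\in\mathcal T$.*

**Proof.** Let $k=\lceil2\log s/\log(1/\rho)\rceil$. By (7), $K\ge(4d+4)(k+1)$. Put $c_j=4^{-j}\binom{2j}j\le1$ and
$$\sigma(t)=t\sum_{j=0}^kc_j(1-t^2)^j.$$
The derivative of $t(1-t^2)^j$ is $(2j+1)(1-t^2)^j-2j(1-t^2)^{j-1}$. Since $2jc_j=(2j-1)c_{j-1}$, the sum of these derivatives telescopes, and we obtain
$$\sigma'(t)=(2k+1)\,c_k\,(1-t^2)^k,\qquad\sigma(1)=1.$$
For adjacent simplices, in the notation of Lemma 1,
$$\sigma(D)-\sigma(D')=(2k+1)\,c_k\,(D-D')\int_0^1\big(1-(\tau D+(1-\tau)D')^2\big)^k\,d\tau.$$
The total cost of the factors is at most $K$. So Lemma 1(c) gives
$$[\sigma(D)-\sigma(D')]\le(2k+1)(C_1\rho)^{k+1}\le C_1\rho\,(3C_1\rho)^k\le C_1\rho\,\rho^{k/2}\le\frac{C_1\rho}s.$$

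By the last constraint in (6), the number $[\sigma(\det F_T)-1]$ is the same in every block containing the vertices of $T$. It is zero for a simplex of anchors, where $F_T=I$. By the triangle inequality, it changes by at most $C_1\rho/s$ between adjacent simplices. Following a chain of length at most $Cs$ gives $[\sigma(\det F_T)-1]\le C\rho$.

Finally, $D$ is $O(1)$-bounded with cost $2d$, and hence
$$[\sigma(D)-D]\le C\sum_{j=1}^k(C_1\rho)^j\le C\rho.$$
The last two bounds prove the lemma. ∎

We now turn these bounds on moments into linear differential relations for $u$. The divergence of a matrix field is taken row by row, in the sense of distributions.

**Lemma 3** *Under the assumptions of Lemma 2, there is a matrix field $R$ on $B_{2s}$ such that, with $\beta=C\rho$,*
$$\Delta u=\operatorname{div}R,\qquad\|R\|\le\beta,\qquad\operatorname{sym}\nabla u\preceq\beta I,\qquad u=0\text{ and }R=0\text{ on }B_{1/2}.\tag{15}$$

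**Proof.** Define a piecewise constant field by $S=\mathcal L(\operatorname{cof}F_T)$ on $T$. Let $T$ and $T'$ share a facet spanned by edge vectors $v_1,\dots,v_{d-1}$. Their cross product $\nu=v_1\times\dots\times v_{d-1}$ is normal to the facet. For every matrix $F$,
$$(\operatorname{cof}F)\,\nu=Fv_1\times\dots\times Fv_{d-1}.$$
Since $F_Tv_\alpha=F_{T'}v_\alpha$ for all $\alpha$, the vectors $(\operatorname{cof}F_T)\nu$ and $(\operatorname{cof}F_{T'})\nu$ are identical as polynomials. Thus $S\nu$ has no jump across any facet, which means that $\operatorname{div}S=0$.

Set $R=I+\nabla u-S$. Then $\Delta u=\operatorname{div}R$. On $T$ we have $R=\mathcal L(F-\operatorname{cof}F)$, where $F=F_T$. From $F^T\operatorname{cof}F=(\det F)I$ we obtain
$$\operatorname{cof}F-F=(I-FF^T)\operatorname{cof}F+(\det F-1)F.$$
Apply $\mathcal L$. The first term contributes $O(\rho)$ by Lemma 1(a). The second contributes $O(\rho)$ by Lemma 1(a), Lemma 2, and the Cauchy–Schwarz inequality. Hence $\|R\|\le C\rho$.

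For a unit vector $v$, the inequality $\mathcal L(\|Fv-v\|^2)\ge0$ gives
$$2\langle v,\mathcal L(F)v\rangle\le1+\mathcal L(\|Fv\|^2)\le2+C\rho.$$
By (14), $\operatorname{sym}\nabla u\preceq C\rho I$. On a simplex of anchors, $u=0$ and $F=\operatorname{cof}F=I$. ∎

The last step uses standard facts about harmonic functions; see [4, Chapter 2].

**Lemma 4** *Let $s\ge2$, and let $u:B_{2s}\to\Re^d$ be Lipschitz and satisfy (15). Then $\|u(x)\|\le C\beta s\log s$ whenever $\|x\|\le s$.*

**Proof.** Let $\Gamma$ be the fundamental solution of the Laplacian, and put
$$v(x)=\int_{B_{2s}}R(y)\,\nabla\Gamma(x-y)\,dy.$$
Then $\Delta v=\operatorname{div}R$ in $B_{2s}$, so $\phi=u-v$ is harmonic there. Since $\|\nabla\Gamma(y)\|\le C\|y\|^{1-d}$, we have $\|v\|\le C\beta s$ on $B_{2s}$. Since $u$ and $R$ vanish on $B_{1/2}$,
$$\|\phi(0)\|\le C\beta s,\qquad\|\nabla\phi(0)\|=\|\nabla v(0)\|\le C\beta\int_{B_{2s}\setminus B_{1/2}}\|y\|^{-d}\,dy\le C\beta\log s.\tag{16}$$

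Let $\psi\ge0$ be a smooth radial function supported in $B_{s/4}$, with $\int\psi=1$ and $\int\|\nabla\psi\|\le C/s$. By the mean value property, $\phi=\phi*\psi$ on $B_{7s/4}$. On that ball, therefore,
$$E:=\operatorname{sym}\nabla\phi=(\operatorname{sym}\nabla u)*\psi-\operatorname{sym}\nabla(v*\psi)\preceq C_2\beta I$$
for some $C_2$ depending only on $d$.

The matrix field $P=C_2\beta I-E$ is positive semidefinite and has harmonic entries. By (16), $\operatorname{trace}P(0)\le C\beta\log s$. Harnack's inequality for $\operatorname{trace}P$ then gives $\|E\|\le C\beta\log s$ on $B_{3s/2}$. By the interior gradient estimate, the first derivatives of $E$ are $O(\beta s^{-1}\log s)$ at all $x$ with $\|x\|\le s$. So are the second derivatives of $\phi$, because
$$\partial_j\partial_k\phi_l=\partial_jE_{kl}+\partial_kE_{jl}-\partial_lE_{jk}.$$

Taylor's formula at the origin, together with (16), now yields $\|\phi(x)\|\le C\beta s\log s$ for $\|x\|\le s$. Adding the bound on $v$ proves the lemma. ∎

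Lemmas 3 and 4 give $\|u(x_i)\|\le C\rho s\log s$, which completes the proof of Theorem 3.

## References

[1] Arias-Castro, E. and Vishwanath, S., Stability of sequential lateration and of stress minimization in the presence of noise, arXiv:2310.10900, 2023.

[2] Biswas, P. and Ye, Y., Semidefinite programming for ad hoc wireless sensor network localization, Proc. 3rd IPSN, 2004, 46-54.

[3] Friesecke, G., James, R. D., and Müller, S., A theorem on geometric rigidity and the derivation of nonlinear plate theory from three-dimensional elasticity, Comm. Pure Appl. Math. 55 (2002), 1461-1506.

[4] Gilbarg, D. and Trudinger, N. S., Elliptic Partial Differential Equations of Second Order, 2nd edition, Springer-Verlag, Berlin, 1983.

[5] Gouveia, J. and Pong, T. K., Comparing SOS and SDP relaxations of sensor network localization, Comput. Optim. Appl. 52 (2012), 609-627.

[6] Javanmard, A. and Montanari, A., Localization from incomplete noisy distance measurements, Found. Comput. Math. 13 (2013), 297-345.

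[7] John, F., Rotation and strain, Comm. Pure Appl. Math. 14 (1961), 391-413.

[8] Lasserre, J. B., Convergent SDP-relaxations in polynomial optimization with sparsity, SIAM J. Optim. 17 (2006), 822-843.

[9] Nie, J., Sum of squares method for sensor network localization, Comput. Optim. Appl. 43 (2009), 151-179.

[10] Pong, T. K. and Tseng, P., (Robust) edge-based semidefinite programming relaxation of sensor network localization, Math. Program. 130 (2011), 321-358.

[11] Reshetnyak, Yu. G., Liouville's theorem on conformal mappings for minimal regularity assumptions, Siberian Math. J. 8 (1967), 631-634.

[12] Shamsi, D., Taheri, N., Zhu, Z., and Ye, Y., Conditions for correct sensor network localization using SDP relaxation, arXiv:1010.2262, 2010.

[13] Sherstov, A. A., Making polynomials robust to noise, Theory Comput. 9 (2013), 593-615.

[14] So, A. M.-C. and Ye, Y., Theory of semidefinite programming for sensor network localization, Math. Program. 109 (2007), 367-384.

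[15] Tseng, P., Second-order cone programming relaxation of sensor network localization, SIAM J. Optim. 18 (2007), 156-185.

[16] Tseng, P., Approximation accuracy, gradient methods, and error bound for structured convex optimization, Math. Program. 125 (2010), 263-295.

[17] Waki, H., Kim, S., Kojima, M., and Muramatsu, M., Sums of squares and semidefinite program relaxations for polynomial optimization problems with structured sparsity, SIAM J. Optim. 17 (2006), 218-242.

[18] Wang, Z., Zheng, S., Ye, Y., and Boyd, S., Further relaxations of the semidefinite programming approach to sensor network localization, SIAM J. Optim. 19 (2008), 655-673.
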